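# Local SGD with Age-Based Worker Selection: Sharp Rates and the Price of the Age Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The AgeSel scheme of Zhu, Zhang and Wang selects $S$ of $M$ workers per round and forces a worker to participate once its age reaches a threshold $\tau_{max}$. We determine how this threshold affects nonconvex convergence. The relevant parameter is the spare capacity $\rho=\min\{1,S(\tau_{max}+1)/M-1\}$. With equal dataset sizes, exact gradients and $\rho>0$, the communication that AgeSel needs to reach a small accuracy $\epsilon$ is of order
$$\frac{L\Delta}{\epsilon^2}\Big(\frac{\rho\sigma_G^2}{\epsilon^2}+\frac{\sqrt M\sigma_G}{\epsilon}+\frac M{\sqrt\rho}\Big)$$
in the regime $S\le\sqrt M$. Weighting the uploads by their ages removes the first term and also handles unequal sizes. The other two terms are necessary for every selection rule that respects the threshold. One spare slot per cycle therefore saves a factor $\sqrt M$ over round robin at high accuracy. The results extend to stochastic gradients.

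## I. Introduction

In the parameter-server (PS) architecture, the traffic between the PS and the workers often limits the speed of training. Federated averaging (FedAvg) [2] reduces this traffic by contacting a few workers per round and letting each take several local steps. With heterogeneous data, independent sampling of workers contributes a term of order $\sigma_G^2/\epsilon^4$ to the cost of reaching gradient norm $\epsilon$ [3]. It also leaves some workers idle for arbitrarily long.

Age-based selection controls this idle time [1], [4]. For AgeSel, [1, Theorem 1] states a bound with a residual error of order $\eta UL\sigma_G^2$, where $\eta$ is the stepsize and $U$ is the number of local steps. The threshold changes that term only by a constant factor, and a smaller threshold appears to be better. The proof treats forced workers as if they were sampled uniformly, although the past determines them. Remark 1 shows that the stated bound can fail.

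The closest valid guarantees come from the study of data orderings. Round robin has the smallest possible ages, and its heterogeneity term is $M\sigma_G/\epsilon^3$ [5]–[7]. Reshuffling in every cycle improves this to $\sqrt M\sigma_G/\epsilon^3$ [5], [7], but nearly doubles the largest age. For a single random order, the improved rate is known only with dimension factors or restrictions on the iterates [7], [8]. Lower bounds over all orders are known for strongly convex losses [9], [10]. Methods that keep additional model-sized vectors can remove the heterogeneity term [3], [11]–[13]. Like [1], we study the protocol in which the PS stores only the model and the ages, and the workers store nothing.

In this paper, we prove matching upper and lower bounds for AgeSel as a function of its threshold. We also analyze an age-weighted variant, AgeSel-W. It attains the reshuffling rate at high accuracy while contacting every worker in every $\lfloor M/S\rfloor+1$ rounds. To our knowledge, the best earlier guarantee in this protocol under that age constraint is larger by a factor $\sqrt M$. Finally, we show that no selection rule can improve on AgeSel-W, even with full knowledge of the losses.

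**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use $1/0=\infty$.

## II. Problem Formulation

### A. System Model

Worker $m\in\{1,\dots,M\}$ holds a fraction $p_m$ of the data and has loss $\mathcal L_m(\theta)=\mathbb E\,\mathcal L_m(\theta;z)$. The objective is $\mathcal L=\sum_mp_m\mathcal L_m$. We assume $M\ge4$ and $S\le M/2$, and write $P=M/S$.

In round $j$, the PS sends $\theta^j$ to a set $\mathcal M^j$ of $S$ workers. Each of them sets $\theta_m^{j,0}=\theta^j$ and computes, with independent samples,
$$\theta_m^{j,u+1}=\theta_m^{j,u}-\frac\eta B\sum_{b=1}^B\nabla\mathcal L_m(\theta_m^{j,u};z_{m,b}^{j,u}),\qquad 0\le u<U.\tag{1}$$
The PS then forms
$$\theta^{j+1}=\theta^j+\sum_{m\in\mathcal M^j}w_m^j(\theta_m^{j,U}-\theta^j).\tag{2}$$
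We put $w_m^j=0$ for unselected workers, $W^j=\sum_mw_m^j$, and $\gamma=\eta U$.

### B. Performance Metrics

As in [1], accuracy is measured by
$$\mathcal E_J=\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla\mathcal L(\theta^j)\|^2,$$
and $J$ rounds cost $2SJ$ transmissions.

The age of worker $m$ satisfies $a_m^{j+1}=0$ if $m\in\mathcal M^j$, and $a_m^{j+1}=a_m^j+1$ otherwise. Let $\tau=\tau_{max}+1$. An age vector is *regular* if all ages are at most $\tau_{max}$ and at most $S$ workers share any age. A rule *respects the threshold* if its age vectors are always regular. This requires $S\tau\ge M$, which we assume. Define
$$K=S\tau-M,\qquad\rho=\min\{1,K/M\}.$$
Thus $K$ counts the spare slots in a cycle of $\tau$ rounds.

## III. Age-Based Selection and Aggregation in Local SGD

### A. Algorithm Description

The PS starts from a regular age vector whose entries are assigned to the workers in uniformly random order. In each round, the workers of age $\tau_{max}$ are *forced*. The remaining $V^j$ places are filled by *free picks*, drawn uniformly without replacement from the other workers. This preserves regularity. We consider two aggregation rules.

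- **AgeSel** uses $w_m^j=1/S$. We analyze it for $p_m=1/M$. It is then the algorithm of [1], except that the initial ages are staggered instead of zero.
- **AgeSel-W** uses $w_m^j=p_m(a_m^j+1)$, for arbitrary $p$. Whenever these weights are used, we take $S\tau\le3M$. A larger threshold can simply be lowered to this range.

Related weights appear in [14], where participation intervals estimate unknown sampling probabilities, and in [15].

*Merits of AgeSel-W:* Its weights telescope along every sample path:
$$\sum_{i=j}^{j+t-1}w_m^i=p_m(t+a_m^j-a_m^{j+t}).\tag{3}$$
Free picks can therefore randomize the order of the workers without changing their long-run weights. This needs no additional storage or communication.

### B. Convergence Analysis

We use the assumptions of [1].

**Assumption 1.** *Every $\mathcal L_m$ is $L$-smooth, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$.*

**Assumption 2.** *Sample gradients are unbiased with variance at most $\sigma_L^2$. Also, $\|\nabla\mathcal L_m(\theta)-\nabla\mathcal L(\theta)\|\le\sigma_G$ for all $m$ and $\theta$.*

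Write $s^2=\sigma_L^2/(UB)$.

**Remark 1.** Plain averaging is biased when the sizes differ. In the algorithm of [1], take $M=2$, $S=U=\tau_{max}=1$ and $p=(3/4,1/4)$. Let $\mathcal L_1=(\theta+1)^2/2$ and $\mathcal L_2=(\theta-3)^2/2$, so that $\nabla\mathcal L(\theta)=\theta$. The workers alternate, and the time average of $\theta^j$ tends to $1$. Hence $\liminf_J\mathcal E_J\ge1$ for all small $\eta$, whereas [1, Theorem 1] would give $O(\eta)$.

Our first lemma measures how quickly the selection rule forgets the order of the workers. For $K\ge1$, let $T=\tau\lceil M/K\rceil$ if $K\le M$, and $T=\lceil2P\rceil$ otherwise. Then $P/\rho\le T\le4P/\rho$. Let $n^j$ be the histogram of the ages in round $j$.

**Lemma 1:** *Let $K\ge1$, and start from any regular age vector. If $m_1\ne m_2$ and $m_1'\ne m_2'$, the laws of $(n^t,a_{m_1}^t,a_{m_2}^t)$ and $(n^t,a_{m_1'}^t,a_{m_2'}^t)$ are within $Ce^{-ct/T}$ in total variation.*

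**Lemma 2:** *In the same setting, let $F_m(t)$ be the number of selections of $m$ in $t$ rounds, minus $t/P$. Then*
$$ct/T-C\le\mathbb EF_m(t)^2\le C(1+t/T).$$

*Proof:* See Appendices A and B.

**Theorem 1:** *Let Assumptions 1–2 hold. For AgeSel, let $\gamma L\le c$ and $\nu=\rho$. For AgeSel-W, let $\gamma LP\le c$ and $\nu=0$. Then, for every $J\ge1$,*
$$\mathcal E_J\le C\Big[\frac\Delta{\gamma J}+\frac{\gamma L}S(s^2+\nu\sigma_G^2)+\frac{\gamma^2L^2Q\sigma_G^2}{S^2}+\eta^2(U-1)^2L^2(\sigma_G^2+s^2)\Big],\tag{4}$$
*where $Q=M$ if $\gamma LP\le c\sqrt\rho$, and $Q=M^2$ otherwise. For AgeSel-W with unequal sizes, $c$ and $C$ may depend on $\kappa=M\max_mp_m$, and on nothing else.*

*Proof:* See Appendix C.

For AgeSel, the first-order heterogeneity term is the one stated in [1] multiplied by $\rho/S$. For AgeSel-W it vanishes.

**Corollary 1:** *Let $\epsilon\le\sigma_G$, and suppose that $U=1$ or $S\le\sqrt M$. Define*
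$$\Lambda=\frac{s^2+\nu\sigma_G^2}{\epsilon^2}+\frac{\sqrt M\sigma_G}\epsilon+M\min\Big\{\frac1{\sqrt\rho},\frac{\sigma_G}\epsilon\Big\}.\tag{5}$$
*With $\gamma L=cS/\Lambda$, we have $\mathcal E_J\le\epsilon^2$ whenever $SJ\ge C\Lambda L\Delta/\epsilon^2$. For other $U$ and $S$, add $S(\sigma_G+s)/\epsilon$ to $\Lambda$.*

*Proof:* Substitute into (4). Use $Q=M$ if $\rho^{-1/2}\le\sigma_G/\epsilon$, and $Q\le M^2$ otherwise. The last term of (4) is zero for $U=1$, and is controlled whenever $S(\sigma_G+s)/\epsilon\le\Lambda$. For $S\le\sqrt M$, this follows from $Ss/\epsilon\le M+s^2/\epsilon^2$. ∎

## IV. Optimality Results

We compare the schemes through lower bounds in place of simulations. In this section $p_m=1/M$, and the weights follow either rule of Section III-A.

**Theorem 2:** *Consider any selection rule that respects the threshold. It may be randomized and may know the losses. Assume*
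$$L\Delta/\epsilon^2\ge C\big(P+\sigma_G/\epsilon+\log(MU)\big).\tag{6}$$
*Suppose a stepsize $\eta\le1/(8LU)$ and a horizon $J$ give $\mathcal E_J\le\epsilon^2$ on every instance that satisfies Assumptions 1–2 with exact gradients. Then $SJ\ge c\Lambda'L\Delta/\epsilon^2$ for each of the following values.*

*(a) If $\epsilon\le c\sigma_G/\sqrt M$, one can take $\Lambda'=\sqrt M\sigma_G/\epsilon$.*

*(b) If $\epsilon\le c\sigma_G$, $\rho\le c$ and $S\le cM$, one can take*
$$\Lambda'=M\min\Big\{\frac1{\sqrt\rho},\frac{\sigma_G}\epsilon,\frac1{\rho\log(MU)}\Big\}.$$

*(c) If $\epsilon\le c\sigma_G/\sqrt M$ and the scheme is AgeSel, one can take $\Lambda'=\rho\sigma_G^2/\epsilon^2$.*

*Proof:* See Appendices D and E.

**Tightness of Theorem 1.** For $\epsilon\le c\sqrt{L\Delta}$, every randomized stochastic first-order method needs $cL\Delta\sigma_L^2/\epsilon^4$ sample gradients in the worst case to find a point with expected gradient norm at most $\epsilon$ [16, Theorem 3]. A round uses $SUB$ gradients, so the term $s^2/\epsilon^2$ in (5) is also necessary for both schemes.

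Now assume (6), $S\le cM$, $\epsilon\le c\sigma_G/(\sqrt M\log(MU))$, and either $U=1$ or $S\le\sqrt M$. Then both schemes have communication complexity
$$\Theta(\Lambda L\Delta/\epsilon^2)$$
at every admissible threshold, up to absolute constants. Indeed, if $\rho>\min\{c,\log^{-2}(MU)\}$, the last term of (5) is dominated by the second. Otherwise it is matched by part (b).

**Comparison with Existing Schemes.** The table lists communication costs in units of $L\Delta/\epsilon^2$, for exact gradients and small $\epsilon$. The last two rows have $\rho>0$.

| Scheme | Longest gap between selections | Cost |
|---|---|---|
| FedAvg [3] | unbounded | $\sigma_G^2/\epsilon^2$ |
| Round robin [5]–[7] | $P$ | $M\sigma_G/\epsilon$ |
| Reshuffling [5], [7] | $2P-1$ | $\sqrt M\sigma_G/\epsilon$ |
| AgeSel | $\tau$ | $\rho\sigma_G^2/\epsilon^2+\sqrt M\sigma_G/\epsilon+M/\sqrt\rho$ |
| AgeSel-W | $\tau$, as low as $\lfloor P\rfloor+1$ | $\sqrt M\sigma_G/\epsilon+M/\sqrt\rho$ |

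A single spare slot gives $\rho\ge1/M$, so AgeSel-W matches reshuffling once $\epsilon\le\sigma_G/M$. With no spare slot, part (b) shows that the round-robin bound is tight however the order is chosen. In particular, under the criterion $\mathcal E_J$, constant-step SGD with a single shuffle is slower than reshuffling by a factor $\sqrt M$ in the worst case.

**Exploration of $\tau_{max}$.** The cost of AgeSel is not monotone in the threshold. Take $S=1$, exact gradients and $\sigma_G/\epsilon=M$. In the units of the table, the cost is $\Theta(M^2)$ at $\tau_{max}=M-1$. It falls to $\Theta(M^{3/2})$ at $\tau_{max}=M$, and returns to $\Theta(M^2)$ for $\tau_{max}\ge2M$.

## V. Conclusions

Spare capacity affects AgeSel in two opposite ways. It erases the order of the workers, which gives the cost $M/\sqrt\rho$. It also makes participation counts fluctuate, which gives the cost $\rho\sigma_G^2/\epsilon^2$. Age weighting removes the second cost, and no selection rule removes the first.

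The lower bounds concern equal dataset sizes, constant stepsizes, the criterion $\mathcal E_J$ and the two aggregation rules above. The instance for part (b) has dimension exponential in $M$. The sharp dependence on unequal sizes and on the dimension is not determined here.

## VI. Appendix

We use three elementary facts.

First, a worker is forced at most once in $t\le\tau$ consecutive rounds, so these rounds contain at least $St-M$ free picks. Hence any $T$ consecutive rounds contain at least $M$ free picks. An unforced worker is picked with probability
$$r^j=\frac{V^j}{M-S+V^j},\qquad\frac{V^j}M\le r^j\le\min\Big\{\frac{2V^j}M,\frac1P\Big\}.\tag{7}$$

Second, suppose that an event which has not yet happened occurs in round $j$ with conditional probability at least $h^j$, where $h^j$ is predictable. If $\sum_jh^j\ge b$ surely, the event fails to occur with probability at most $e^{-b}$. This holds because its survival indicator times $\exp(\sum_{i<j}h^i)$ is a supermartingale.

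Third, for any rule that respects the threshold, define the *earliness* $d_m^j=\mathbf 1\{m\in\mathcal M^j\}(\tau-1-a_m^j)/\tau$. Then
$$\mathbf 1\{m\in\mathcal M^j\}=(1+a_m^j-a_m^{j+1})/\tau+d_m^j.\tag{8}$$
A regular age vector fills all but $K$ of the $S\tau$ available places. Its sum therefore lies in a fixed interval of length $K\tau$. Summing (8) over $t$ consecutive rounds gives
$$\sum_j\sum_md_m^j\le Kt/\tau+K.\tag{9}$$

### A. Proof of Lemma 1

By symmetry, the histogram together with the ages of two marked workers is a Markov chain. Call two copies *adjacent* if their histograms are equal or differ by moving one worker. A mark *agrees* if it has the same age in both copies. We construct two couplings, each of which always preserves adjacency.

*Coupling I: making a mark agree.* Suppose the histograms are equal. Realize both copies on one labelled system. The mark in question is worker $m$ in the first copy and worker $m'$ in the second. A mark that already agrees is placed on a third worker.

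If $m$ or $m'$ is forced, use the same selected set in both copies. Otherwise, let the second copy use the image of the first copy's set under the transposition $(m\,m')$. Both copies have the correct law. Stop at the first free pick of $m$ or $m'$, or after $T$ rounds.

While the two ages differ, at least one of these workers is unforced. By (7), such a pick occurs with probability at least $1-e^{-1}$. Given that it occurs, the mark is selected in both copies with probability at least $1/2$, and then it agrees. The copies remain adjacent, and a previously agreeing mark still agrees.

*Coupling II: making the histograms equal.* This is a version of the second-class-particle coupling for exclusion processes [17]. Suppose the histograms differ. Their coordinatewise maximum is a regular histogram of $M+1$ workers. Run the selection rule on this *host* system for $t=\lceil3(M+1)/S\rceil$ rounds.

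Each copy is the host with one label, its *ghost*, removed. Put the agreeing marks on common labels other than the two ghosts, and call those labels *protected*.

When the host selects a copy's ghost, that copy selects instead a uniform label among the $M'=M+1-S$ labels that the host left unselected. The new label becomes the ghost, and the worker it represented takes over the old ghost's label.

This gives the correct law. If the ghost was forced, the copy needs one more free pick than the host. If the ghost was unforced, replacing it in this way whenever it is picked yields a uniform subset of the other unforced workers. A protected mark keeps its label unless a ghost lands on it.

With probability at least $1-2e^{-2}$, the host selects both initial ghosts within $t$ rounds. This is certain if $\tau\le t$. Otherwise the host makes at least $2(M+1)$ free picks, and the second fact applies. Condition on such a host trajectory, and kill a ghost if it lands on a protected label.

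A jump has $M'\ge3$ possible targets, of which at least $M'/3\ge M/6$ are unprotected. Only $S$ labels are selected per round. Thus the next jump is at least $P/12$ rounds away with probability at least $1/2$. This also holds for the chain whose jumps are restricted to unprotected labels. Both chains therefore make at most $C$ jumps in expectation. The likelihood ratio between them is at least $1/3$ per jump, so Jensen's inequality shows that a ghost survives with probability at least $c'=3^{-C}$.

Let $u_j$ be the probability that the ghost is alive and jumps in round $j$. Let $l(m)$ be the last round in which the host selects $m$, with $l(m)=-1$ if there is none. For unprotected $m$, the probability that the ghost survives and ends at $m$ is
$$\pi(m)=\frac1{M'}\sum_{l(m)<j<t}u_j\le\frac CM.$$
This is nonincreasing in $l(m)$. The labels with $\pi(m)\ge c'/(2M+2)$ carry mass at least $c'/2$. They therefore form an initial segment, of length at least $cM$, in the order given by $l$.

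The same holds for the other ghost, with the same order. Hence the two laws overlap in mass at least $c$. Couple the ghosts so that, with this probability, both survive and end at the same label. The histograms are then equal, and the agreeing marks still agree.

Apply the couplings in the order II, I, II, I, II, skipping any that is unnecessary and ending the attempt upon a failure. An attempt lasts at most $CT$ rounds and makes the marked states equal with probability at least $c$. After a failure the copies are still adjacent, so we can try again. The coupling inequality proves the lemma. ∎

### B. Proof of Lemma 2

We first show that $\mathbb E\sum_{j<T}r^j\le C$ from every regular state. For $K>M$, this follows from $r^j\le1/P$.

Let $K\le M$. Free picks come from at least $M/2$ workers. Their values $\tau-1-a_m^j$ are positive integers, each taken at most $S$ times. A free pick thus has mean earliness at least $M/(4S\tau)\ge1/8$. By (9), the total earliness in $T$ rounds is at most $3M$. Hence $\mathbb E\sum_{j<T}V^j\le24M$, and (7) gives the claim.

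The number of free picks of $m$ in $T$ rounds therefore has mean at most $C$ from every state. Applying the Markov property after each pick bounds its second moment by $C+2C^2$. By (8),
$$F_m(t)=\frac{a_m^0-a_m^t}\tau+\sum_{j<t}d_m^j-\frac{Kt}{M\tau}.\tag{10}$$
Since $1\le KT/(M\tau)\le3$, we obtain $\mathbb EF_m(t)^2\le C$ for $t\le T$.

Split time into blocks of length $T$, allowing a shorter final block. Let $F_m^{(b)}$ be the contribution of block $b\ge0$. By Lemma 1, the means of $F_m^{(b)}$ for different $m$ differ by at most $Ce^{-cb}$. They sum to zero over $m$, so $|\mathbb EF_m^{(b)}|\le Ce^{-cb}$ from every state. The Markov property gives $|\mathbb EF_m^{(b)}F_m^{(b')}|\le Ce^{-c|b-b'|}$. Summing proves the upper bound.

For the lower bound, define $h(a)=\sum_{b\ge0}\mathbb E_aF_m^{(b)}$, so that $|h|\le C_h$ for an absolute constant $C_h$. Then $F_m(bT)+h(a^{bT})$ is a martingale in $b$.

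Consider the modified chain whose free picks always avoid $m$. Whenever $V^j\ge1$, it still has at least $M/2$ candidates, so it also satisfies $\mathbb E\sum_{j<T}r^j\le C$. The probability that the original chain never picks $m$ freely in $T$ rounds is at least the modified chain's expectation of $\prod_j(1-r^j)$. Since $r^j\le1/2$, Jensen's inequality bounds this below by $e^{-2C}$.

Fix $k=\lceil2C_h+2\rceil$. With probability at least $e^{-2Ck}$, worker $m$ has no free pick in $k$ blocks. On that event, (10) gives $F_m(kT)\le1-k$, and the martingale falls by at least $1$. Each group of $k$ blocks thus adds at least $c$ to its variance. The corrector $h$ and the last incomplete group have bounded second moments, which proves the lower bound. ∎

### C. Proof of Theorem 1

Following [6], we use windows whose length is set by the stepsize. Let $H=\lfloor\beta/(\gamma L)\rfloor$, with a small constant $\beta$ fixed below. Taking $c$ small ensures $H\ge\beta/(2\gamma L)$, and also $H\ge8\tau$ for AgeSel-W.

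Put $x_k=\theta^{kH}$ and $g_k=\nabla\mathcal L(x_k)$. Define $e_{k,t}$ by
$$\theta^{kH+t}-x_k=-\gamma(tg_k+e_{k,t}),\qquad0\le t\le H,$$
and set
$$G_k=\|g_k\|_*,\qquad E_k=\frac1H\max_t\|e_{k,t}\|_*,\qquad D_k=L\max_t\|\theta^{kH+t}-x_k\|_*.$$
Then
$$D_k\le\beta(G_k+E_k).\tag{11}$$

*Step 1: decomposing the error.* Let $v_m(x)=Mp_m(\nabla\mathcal L_m(x)-\nabla\mathcal L(x))$. These vectors sum to zero, have norm at most $\kappa\sigma_G$, and are $2\kappa L$-Lipschitz in $x$.

For the first $t$ rounds of window $k$, let $F_m$ be the centered selection count for AgeSel, and let $F_m=(a_m^{kH}-a_m^{kH+t})/P$ for AgeSel-W. By (1)–(3),
$$e_{k,t}=\frac1S\sum_mF_mv_m(x_k)+\Big(\sum_jW^j-t\Big)g_k+Y+Z.$$
Here $Y$ is the weighted sum of the minibatch noises, and
$$Z=\sum_j\sum_m\frac{w_m^j}U\sum_{u<U}\big(\nabla\mathcal L_m(\theta_m^{j,u})-\nabla\mathcal L_m(x_k)\big).$$

The coefficient of $g_k$ is zero for AgeSel. For AgeSel-W it is at most $\tau\le H/8$ in magnitude. The noises are martingale differences and $w_m^j\le C/S$, so $\|Y\|_*\le Cs\sqrt{H/S}$.

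To bound $Z$, condition on the past and on $\mathcal M^j$. Let $\delta$ be the largest conditional root mean square of $\theta_m^{j,u}-x_k$ over $u<U$. Equation (1) gives
$$\delta\le\|\theta^j-x_k\|+\eta(U-1)(\|g_k\|+\sigma_G+2s)+\gamma L\delta.$$
Put $\omega=\eta(U-1)L(\sigma_G+s)$. Since $W^j\le C$, we get $\|Z\|_*\le CH(D_k+\beta G_k+\omega)$. Therefore
$$E_k\le\frac{G_k}8+C\Big(\chi_k+\frac s{\sqrt{SH}}+\omega+D_k+\beta G_k\Big),\tag{12}$$
where $\chi_k=(SH)^{-1}\max_t\|\sum_mF_mv_m(x_k)\|_*$.

*Step 2: bounding $\chi_k$.* Suppose first that $K=0$ or $H^2<PT$. In the first case the schedule is periodic. In the second, $H\le T$ and Lemma 2 applies. Either way $\mathbb EF_m^2\le C$, so
$$\chi_k\le CP\sigma_G/H.\tag{13}$$
For sufficiently small $c$, these cases occur only when $Q=M^2$.

Now let $K\ge1$ and $H^2\ge PT$. Put $\Gamma^2=1+H/T$ for AgeSel and $\Gamma=1$ for AgeSel-W. Given the start of the window, $F_m$ has second moment at most $C\Gamma^2$.

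Let $u_1,\dots,u_M$ be vectors that sum to zero and are determined $i$ windows earlier. Write $\mathbb E'$ for conditional expectation at that time. For $m\ne m'$, the expectation of $F_mF_{m'}$ given the start of the window is a function of the marked state, bounded by $C\Gamma^2$. Lemma 1 gives
$$|\mathbb E'F_mF_{m'}-\mathbb E'F_1F_2|\le C\Gamma^2\lambda^{2i},\qquad\lambda=e^{-cH/T}.$$
Expand the square and use $\sum_{m\ne m'}\langle u_m,u_{m'}\rangle=-\sum_m\|u_m\|^2$. This yields
$$\Big\|\sum_mF_mu_m\Big\|_*\le C\Gamma M(M^{-1/2}+\lambda^i)\,\big\|\max_m\|u_m\|\big\|_*.\tag{14}$$
For deterministic $u_m$ the term $\lambda^i$ can be dropped, because the initial ages are exchangeable.

Conditioning on a lagged iterate is standard for Markovian sampling [18]. We use it at several lags at once. Let $n$ be the smaller of $k$ and the least integer $i$ with $\lambda^i\le M^{-1/2}$. Write
$$v_m(x_k)=v_m(x_{k-n})+\sum_{i=1}^n\big(v_m(x_{k-i+1})-v_m(x_{k-i})\big).$$
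The $i$th difference is determined $i-1$ windows earlier, and $\lambda^{i-1}>M^{-1/2}$. If $n=k$, the first term is deterministic. Applying (14) to each term gives
$$\chi_k\le\frac{C\Gamma P}H\Big(\frac{\sigma_G}{\sqrt M}+\sum_{i=1}^k\lambda^{i-1}D_{k-i}\Big).$$

Let a bar denote the root mean square over $k<N=\lceil J/H\rceil$. We have $\sum_i\lambda^{i-1}\le C(1+T/H)$. Moreover, $\frac{\Gamma P}H(1+T/H)$ is at most $CPT/H^2\le C$ if $H\le T$, and at most $CP/\sqrt{HT}\le C$ otherwise. Young's convolution inequality now gives
$$\bar\chi\le C\frac{\Gamma P\sigma_G}{H\sqrt M}+C\bar D.\tag{15}$$

*Step 3: descent.* The constants in (12), (13) and (15) do not depend on $\beta$. Use (11) and choose $\beta$ small to obtain $\bar E\le\bar G/2+Cb$, where
$$b^2=\frac{s^2+\nu\sigma_G^2}{SH}+\frac{Q\sigma_G^2}{S^2H^2}+\omega^2.$$
Here we used $P^2/(MT)\le\rho/S$.

Since $\gamma HL\le1$, smoothness implies
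$$\mathbb E\mathcal L(x_{k+1})\le\mathbb E\mathcal L(x_k)-\frac{\gamma H}2(G_k^2-E_k^2).$$
Summing gives $\bar G^2\le2\Delta/(\gamma NH)+\bar E^2$. Hence $\bar G^2\le C\Delta/(\gamma J)+Cb^2$.

Throughout window $k$, we have $\|\nabla\mathcal L(\theta^j)\|_*\le G_k+D_k$. Thus $\mathcal E_J\le2(\bar G+\bar D)^2\le C(\bar G^2+b^2)$, including when $J<H$. Substituting $1/H\le C\gamma L$ proves (4). ∎

### D. Proof of Theorem 2, Parts (a) and (c)

Rescale so that $\epsilon=1$ and $L$ is an absolute constant, at least $1$, that bounds the smoothness of all instances below. Up to constants, $\Delta$ then stands for $L\Delta/\epsilon^2$, and $\sigma$ stands for $\sigma_G/\epsilon$. All instances start at the origin. In Appendices D and E, put $H=1/\gamma\ge8$ and $\tilde\gamma=1-(1-\eta)^U\in[\gamma/2,\gamma]$.

First give all workers the same scalar loss, with slope $-2$ up to $\Delta/4$, after which it flattens with curvature $1$. Since $W^j\le3$, a round moves the model by at most $6\gamma$. Thus $\mathcal E_J\le1$ requires
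$$J\ge\Delta H/24.\tag{16}$$
By (6), $J$ exceeds a large multiple of $H+P$.

Next use nearly orthogonal worker gradients, in the spirit of [9]:
$$\mathcal L_m(z)=\tfrac12\|z\|^2-\sigma\langle\mathbf e_m-\mathbf 1/M,z\rangle,\qquad z\in\mathbb R^M.$$
Then $\nabla\mathcal L(z)=z$, and
$$z^{j+1}-z^j+\tilde\gamma W^jz^j=\tilde\gamma\sigma(w^j-W^j\mathbf 1/M).$$
Let $\Xi^j=\sum_{i=j}^{j+t-1}(w^i-W^i\mathbf 1/M)$, with $t\le J/2$. Sum the recursion over $t$ rounds and apply Minkowski's inequality. If $\mathcal E_J\le1$, we obtain
$$\sigma\Big(\frac1{J-t}\sum_{j<J-t}\mathbb E\|\Xi^j\|^2\Big)^{1/2}\le C(H+t).\tag{17}$$

For (a), take $t=\lfloor P/2\rfloor$. At least $M/2$ workers are unselected in $t$ rounds, so $\|\Xi^j\|\ge\sum_{i=j}^{j+t-1}W^i/\sqrt{2M}$. The sum of weights equals $t$ for plain averaging. For age weights, its average over $j$ is at least $t/2$ by (3). Hence $\sigma t/\sqrt M\le C(H+t)$. Since $\sigma/\sqrt M$ is large, $H\ge c\sqrt M\sigma/S$. Now apply (16).

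Part (c) follows from (a) if $\rho\sigma\le C\sqrt M$. Otherwise, the bound on $H$ just proved makes $H$ a large multiple of $T$. Take $t=\lceil H\rceil$. Lemma 2 gives $\mathbb E\|\Xi^j\|^2\ge cMH/(TS^2)\ge c\rho H/S$. By (17), $H\ge c\rho\sigma^2/S$, and (16) finishes the proof. ∎

### E. Proof of Theorem 2, Part (b)

The instance repeatedly records a set of workers that were selected close together in time, and then gives those workers a common gradient. The threshold keeps them together for order $\tau/\rho$ rounds, so one coordinate oscillates. Storing the sampling history in the iterate is an idea from generalization lower bounds such as [19].

*Parameters.* We may assume $\rho\le1/200$ and $\tau\ge200$. Let
$$H_*=\tau\min\{\rho^{-1/2},\sigma,(\rho\log(MU))^{-1}\}.$$
Suppose for a contradiction that $J\le c_0\Delta H_*$. Then (16) gives $H\le24c_0H_*$.

Let $\mu,c_1$ be small absolute constants specified below. Set
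$$C_2=10^4/\mu,\qquad g=320(2+C_2),\qquad X=C_2\max\{1,H/\tau\}.$$
Let $R$ be the largest even multiple of $\tau$ not exceeding $\min\{c_1\tau/\rho,J\}$, and let $N=\lfloor J/R\rfloor$. *Episode* $e<N$ consists of the rounds in $[eR,(e+1)R)$.

For any fixed $C_3$, we can choose $c_0$ and the constants of the theorem so that
$$R\ge C_3\big(\tau+HX+H\log(MUH_*)\big),\qquad C_3X\le\sigma,\qquad C_3NX\le\Delta.\tag{18}$$
For the first inequality, compare the right side with both $c_1\tau/\rho$ and $J$. The first comparison uses $H\le24c_0H_*$, together with $H_*\le2M^{3/2}$ when $\rho>0$. The second uses (6), (16) and $H_*\le\tau\sigma$. The bound on $X$ follows from $H\le24c_0\tau\sigma$ and the fact that $\sigma$ is large. The last inequality follows from (6), $N\le2+2J\rho/(c_1\tau)$ and $JX\rho/\tau\le c_0C_2\Delta$.

*The instance.* Fix a smooth $b:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and vanishes on $[1/3,\infty)$. Fix a smooth $\zeta$ with $0\le\zeta'\le1$, $\zeta(u)=u$ on $[-1,1]$, and $\zeta'=0$ outside $[-2,2]$. Put
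$$\ell=\frac\eta{H_*MS},\qquad\delta=\frac{\eta\ell}{\tau MS}.$$

The variables are a clock $q\in\mathbb R$, an output $y\in\mathbb R$, records $z_e\in\mathbb R^M$, and vectors $x_e$ indexed by the subsets $A$ of the workers. Write $x_{\ge e}=(x_e,\dots,x_{N-1})$, and let $\mathbf e_{e,A}$ be the unit vector of coordinate $x_{e,A}$.

Call $qH_*/\gamma$ the *clock time*. For an interval $I$, define the gate
$$G_I(q)=\sum_{n\in\mathbb Z:\ n\ell H_*/\gamma\in I}b(|q/\ell-n|).$$
On the lattice $\ell\mathbb Z$, it indicates whether the clock time lies in $I$, and its derivative is zero.

Let $I_e=[eR,eR+\tau/4]$, $I_e'=[eR+\tau/2,eR+\tau]$, and $\xi_{A,m}=\mathbf 1\{m\in A\}-|A|/M$. Let $\phi(q)$ have slope $-1/H_*$ up to clock time $3J$, and then flatten with curvature $1$. Define
$$\begin{aligned}
\mathcal L_m={}&\phi(q)-\frac{\ell^2}\tau\sum_eG_{I_e}(q)\,\zeta(z_{e,m}/\ell)\\
&-\delta^2\sum_eG_{I_e'}(q)\sum_{n\in\mathbb Z^M}b(\|z_e/\delta-n\|)\,\zeta(x_{e,\operatorname{supp}n}/\delta)\\
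&-\sum_e\int_0^{\|x_e\|}\min\{r,g,(X-r)_+\}\,dr\\
&+\frac{y^2}2-\mu X^2\zeta(y/X)\sum_{e,A}\xi_{A,m}\,b(\|x_{\ge e}/X-\mathbf e_{e,A}\|).
\end{aligned}$$

Within each of the sums in the first, second and fourth lines, the terms have disjoint supports. For two episodes $e<e'$ in the fourth line, this holds because the two terms require $\|x_{e'}\|\le X/3$ and $\|x_{e'}\|\ge2X/3$, respectively. Each term has an absolutely bounded Hessian by scaling. The third line has a $1$-Lipschitz gradient. Thus $\mathcal L_m$ is smooth with an absolute constant.

The heterogeneity is at most $CX\le\sigma$. Since $\sum_m\xi_{A,m}=0$, we have $\partial_y\mathcal L=y$. The initial gap is at most $3\gamma J/H_*^2+C+NgX\le\Delta$. Hence Assumptions 1–2 hold. The updates of $y$ are convex combinations that preserve $|y|\le\mu X$, both locally and at the PS.

We claim that every selection sequence respecting the threshold satisfies
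$$\sum_{j\in\text{episode }e}|y^j|>2R\quad\text{for all }e<N.\tag{19}$$
The episodes cover at least half the rounds, so (19) gives $\mathcal E_J>2$, the desired contradiction. Fix $e$ and suppose that (19) fails.

*Step 1: recording a set.* At the start of round $j$, the clock time is $t^j=\sum_{i<j}W^i$. Each local step adds $1/U$. For both aggregation rules, $W^j\le1+\rho$ and $|t^j-j|\le\rho\tau$. For age weights, the latter follows from (3) and the range of the sum of the ages.

All weights are multiples of $1/(MS)$. By induction, all local and global iterates satisfy $q\in\ell\mathbb Z$ and $z_e\in\delta\mathbb Z^M$. Indeed, the gates and the lattice bumps have zero derivative at such points. A local step of worker $m$ with clock time in $I_e$ adds exactly $\eta\ell/\tau$ to $z_{e,m}$. That coordinate never exceeds $\gamma(\ell/\tau)(\tau/4+4)<\ell$, so it stays in the linear range of $\zeta$.

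The record is final before the gate $I_e'$ opens. Let $A$ be its support. Every member of $A$ is selected in some round of $[eR-0.01\tau,\,eR+0.26\tau]$. Also, $A$ contains all workers selected during some $\lceil\tau/5\rceil$ consecutive rounds. Regularity gives $|A|\ge S\tau/5-K\ge M/6$.

*Step 2: activating the set.* During the episode, $x_{e'}=0$ for $e'>e$, and $x_e=r\,\mathbf e_{e,A}$ for a scalar $r\ge0$. The first round with the gate $I_e'$ open occurs before round $eR+2\tau$ and makes $r\ge r_0:=\eta\delta/M$.

The negative derivative of $\mathcal L_m$ in $r$ has three parts. The second line contributes a value in $[0,\delta]$. The third contributes $\min\{r,g,(X-r)_+\}$. The fourth contributes at most $C\mu|y|r/X$ in magnitude, because a bump varies only at distance at least $1/4$ from its center. Choose $\mu$ so that this is at most $\min\{r,|y|\}/20$ for $r\le X$.

The total therefore lies in $[-r/20,\,1.05r+\delta]$. For $r\le0.9X$, it is at least
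$$\tfrac1{20}\big(\min\{r,g\}-|y|\mathbf 1\{r>g\}\big).$$

Suppose $0<r^j<3X/4$. Since $\gamma\le1/8$, the local values of $r$ remain in $[r^j/2,0.9X]$. They can exceed $g$ only if $r^j\ge g/2$. The local values of $|y|$ are at most $|y^j|+\gamma X\le|y^j|+C_2$. Hence $r^j/2\le r^{j+1}\le X$, and
$$r^{j+1}-r^j\ge\gamma W^j\Big(\frac{\min\{r^j,g\}}{40}-\frac{|y^j|+C_2}{20}\mathbf 1\{r^j\ge g/2\}\Big).$$

Let $\Psi(r)=\log r+r/g$. On $[r^j/2,2r^j]$, its derivative is at least $1/(2\min\{r^j,g\})$. It is at most $5/g$ there if $r^j\ge g/2$. Monotonicity and the mean value theorem give
$$\Psi(r^{j+1})-\Psi(r^j)\ge\gamma W^j\Big(\frac1{80}-\frac{|y^j|+C_2}{4g}\Big).$$

Suppose $r$ stayed below $3X/4$ until the middle of the episode. The rounds between the opening of $I_e'$ and the middle have total weight at least $R/4$. Since (19) fails, $\Psi$ would increase by at least $\gamma R/640$. But
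$$\Psi(X)-\Psi(r_0)\le C\big(X+\log(MUH_*)\big),$$
which contradicts (18).

Thus $r$ enters $[3X/4,X]$. Only the third line acts on it there, so it remains in that interval for the rest of the episode. Throughout the second half, the bump indexed by $(e,A)$ equals $1$, and
$$y^{j+1}-y^j+\tilde\gamma W^jy^j=\tilde\gamma\mu X\Big(\sum_{m\in A}w_m^j-\frac{|A|}MW^j\Big).\tag{20}$$

*Step 3: the set stays together.* By (9), the total earliness from round $\max\{0,eR-\tau\}$ to the end of the episode is at most $3KR/\tau\le3c_1M$. Call a worker *displaced* if its own total exceeds $1/10$. There are at most $30c_1M$ displaced workers. By (8), they are selected at most $63c_1SR$ times in the episode. Their total weight is therefore at most $126c_1R$.

The gap before a selection of $m$ in round $j$ equals $\tau(1-d_m^j)$. After being recorded, the members of $A$ that are not displaced are thus selected only in rounds congruent modulo $\tau$ to a point of $[-0.11\tau,0.26\tau]$.

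Let $\varphi$ be the $\tau$-periodic tent function of height $1$ supported on $[\tau/3,2\tau/3]$. Since $|t^j-j|\le\rho\tau$, the second half of the episode has $\sum_j\varphi(j)W^j\ge R/28$. For small $c_1$, it follows that
$$\sum_j\varphi(j)\Big(\sum_{m\in A}w_m^j-\frac{|A|}MW^j\Big)\le126c_1R-\frac R{168}\le-\frac R{200}.$$
Multiply (20) by $\varphi(j)$ and sum by parts over the second half. The boundary terms vanish and $\varphi$ is $(6/\tau)$-Lipschitz, so
$$\Big(\frac6\tau+2\gamma\Big)\sum_j|y^j|\ge\frac{\gamma\mu XR}{400}.$$
Therefore $\sum_j|y^j|\ge\mu C_2R/3200>2R$. This proves (19) and part (b). ∎

## References

[1] F. Zhu, J. Zhang, and X. Wang, "Communication-efficient local SGD with age-based worker selection," arXiv:2210.17073, 2022.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

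[4] A. Javani and Z. Wang, "Balancing client participation in federated learning using AoI," arXiv:2505.05099, 2025.

[5] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," NeurIPS, 2020.

[6] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," ICML, 2024.

[7] Y. Li, X. Lyu, and Z. Liu, "A unified analysis of stochastic gradient descent with arbitrary data permutations and beyond," arXiv:2501.16117, 2025.

[8] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," ICLR, 2022.

[9] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" ICLR, 2022.

[10] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," ICML, 2023.

[11] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," NeurIPS, 2022.

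[12] M. Crawshaw and M. Liu, "Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis," NeurIPS, 2024.

[13] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," ICLR, 2024.

[14] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401, 2023.

[15] "Exploring age-of-information weighting in federated learning under data heterogeneity," arXiv:2405.15978, 2024.

[16] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[17] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[18] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM Journal on Optimization*, vol. 22, 2012.

[19] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," COLT, 2021.
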